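# Cutting Cycles: A Short Proof of Asymptotic Normality in Coarse Graph Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Arroyo, Pantazis and Lyzinski studied matching a label-shuffled network to the average of a vertex-aligned collection. Their main technical theorem says that the difference in objective value between a wrong alignment and the true one is asymptotically normal, and they proved it by Stein's method. We give a short proof from the classical central limit theorem for bounded independent variables. After centering, different vertex pairs interact only through terms arranged in cycles, and deleting a vanishing fraction of these terms leaves an independent sum. The proof needs no moment above the second, and it weakens each of the four hypotheses of the original theorem.

## 1 Introduction

Networks observed on a common vertex set are often summarized by averaging their adjacency matrices. When a further network arrives with its labels shuffled, one can try to restore the labels by matching it to that average. Averaging suppresses noise. If the collection mixes several classes of networks, however, it can also make a wrong alignment look better than the true one.

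Li, Arroyo, Pantazis and Lyzinski [8] quantified this effect and used it to argue for matching to class averages instead. They work in the following error model, based on [1]. All graphs are simple and undirected, have vertex set $[n]$, and are identified with their adjacency matrices.

**Definition 1.** For a graph $B$ and $p\in(0,1)$, we write $S\sim\mathrm{BF}(B,p)$ if $S$ is obtained from $B$ by reversing the edge status of each vertex pair independently with probability $p$.

### 1.1 Normal approximation of the matching objective

The analysis of the cost of averaging in [8] rests on a central limit theorem, Theorem 1 of that paper, which is the result we reprove. The only earlier proof we know is the one in [8]. It applies Stein's method with dependency neighborhoods [9, Theorem 3.6]. This requires third and fourth moment bounds for products involving Poisson-binomial variables, a covariance calculation, and an analysis of twelve edge patterns.

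The devices we use instead are classical. The orthogonal expansion is an instance of Hoeffding's decomposition [5]. Discarding terms to create independent blocks goes back to Bernstein, and was applied to finitely dependent sequences by Hoeffding and Robbins [6]. Organizing vertex pairs into the cycles of a permutation is standard in graph matching; see [3], [11].

Two general limit theorems are also closely related. Janson [7] proves a central limit theorem for finitely dependent arrays under a Lindeberg condition alone, and the normality in Theorem 2 below could be deduced from it by ordering the vertex pairs suitably. Tian, Liu, Shi and Ding [10, Lemma S14] treat linear-plus-bilinear sums by conditioning and repeated Gaussian replacement. We use neither result, since here the dependence can be removed by hand in a few lines.

Our contribution is this direct proof. Section 2 gives the setting and Section 3 the statements. The complete proof of the theorem of [8] is in Appendices 5.1–5.3.

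**Notation:** The symbols $O,o,\Theta,\omega$ refer to $n\to\infty$, and $\Pi_n$ is the set of $n\times n$ permutation matrices. For a pair $e=\{h,\ell\}$, a graph $G$ and a permutation $\sigma$ of $[n]$, we write $G[e]=G[h,\ell]$ and $\sigma e=\{\sigma(h),\sigma(\ell)\}$.

## 2 Coarse graph matching for label recovery

We adopt the setting of [8]. Every object may depend on $n$ unless it is called fixed.

Let $B^{(1)},\dots,B^{(k)}$ be background graphs, and let $p_1,\dots,p_k\in(0,1/2)$. If the backgrounds are random, all probabilities, means and variances below are conditional on them. Consider the mutually independent graphs
$$A\sim\mathrm{BF}(B^{(1)},p_1),\qquad S^{(j)}_i\sim\mathrm{BF}(B^{(j)},p_j)\quad (j\in[k],\ i\in[m_j]),$$
and put $m=\sum_j m_j\ge1$. We observe the $S^{(j)}_i$ and the shuffled graph $R=(P^*)^TAP^*$, where $P^*\in\Pi_n$ is unknown.

Coarse matching minimizes $\|C-PRP^T\|_F$ over $P\in\Pi_n$, where $C=\frac1m\sum_{i,j}S^{(j)}_i$. Equivalently, it maximizes
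$$f(P)=\sum_{i,j}\operatorname{tr}\big(S^{(j)}_iPRP^T\big).$$

Take a nonrandom $P\ne P^*$. Let $\sigma$ be the permutation associated with $P(P^*)^T$, so that $(PRP^T)[e]=A[\sigma e]$, and let $\xi\ge2$ be the number of vertices it moves. We study
$$\Delta=f(P)-f(P^*),\qquad W=\frac{\Delta-\mathbb E\Delta}{\sqrt{\operatorname{Var}\Delta}}.$$

## 3 The fluctuations of coarse matching

### 3.1 Matching with two backgrounds

Let $k=2$. The *pattern* of a vertex pair $e$ is
$$\big(B^{(1)}[\sigma e],\,B^{(1)}[e],\,B^{(2)}[\sigma e],\,B^{(2)}[e]\big)\in\{0,1\}^4,$$
and $N_x$ denotes the number of pairs with pattern $x$. The following theorem is proved in Appendix 5.3.

**Theorem 1.** *Let $k=2$ and $p_1=p_2=p$, with $p\in(0,1/2)$ fixed. Suppose that one of the following holds:*

- *i. $|m_1-m_2|=o(m)$ and $N_{1110}+N_{0001}=\omega(1)$;*
- *ii. $m_1,\,m_2,\,|m_1-m_2|=\Theta(m)$ and $N_{1110}+N_{0001}+N_{1001}+N_{0110}=\omega(1)$;*
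- *iii. $m_2/m_1=\omega(1)$ and $N_{1110}+N_{0001}+N_{1001}+N_{0110}=\omega(1)$;*
- *iv. $n\xi/m=\omega(1)$.*

*Then $W$ converges in law to $N(0,1)$, and $\operatorname{Var}\Delta=O(n\xi m^2)$.*

Theorem 1 of [8] has the same conclusion. It requires the counts in i–iii to be $\omega((n\xi)^{2/3})$, and in iv it requires $n\xi/m^3=\omega(1)$. Each of its conditions therefore implies the corresponding condition above, and the relaxation suspected in [8] does hold. We also do not need the standing assumptions made there, namely that the backgrounds are asymmetric, that the identity does not align them optimally, and that $\mathbb E\Delta>0$.

### 3.2 Matching with any number of backgrounds

Conditions i–iv serve only to make the standard deviation of $\Delta$ much larger than $m$. The next theorem, proved in Appendix 5.2, shows that this is enough.

**Theorem 2.** *For any $k$ and any $p_1,\dots,p_k\in(0,1/2)$, we have $\operatorname{Var}\Delta\le4n\xi m^2$. If $\operatorname{Var}\Delta=\omega(m^2)$, then $W$ converges in law to $N(0,1)$.*

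This has the following consequence for label recovery, which contains Corollaries 1 and 2 of [8] (see Appendix 5.4).

**Corollary 1.** *Suppose that $\mathbb E\Delta>0$.*

- *i. If $\operatorname{Var}\Delta=\omega(m^2)$, then $\mathbb P(f(P)>f(P^*))\ge\frac12-o(1)$. This applies under the hypotheses of Theorem 1. It also applies for any $k$ when all $p_j$ equal a fixed $p$ and $n\xi/m=\omega(1)$.*
- *ii. If $\mathbb E\Delta=\omega(m\sqrt{n\xi})$, then $\mathbb P(f(P)>f(P^*))=1-o(1)$.*

The variance condition cannot be weakened in general. The following converse is proved in Appendix 5.5 and is not used elsewhere.

**Proposition 1.** *Let $k=2$, let $p_1=p_2=p$ be fixed, and suppose that $m_1,m_2,|m_1-m_2|=\Theta(m)$ and $\mathbb E\Delta>0$. If $W$ converges in law to $N(0,1)$, then $\operatorname{Var}\Delta=\omega(m^2)$.*

## 4 Conclusion and discussion

The simplification comes from centering the graphs before dealing with dependence. In [8], $\Delta$ is handled as a sum of $\Theta(n\xi)$ dependent terms, each of size $O(m)$. The resulting third-moment bound calls for a variance of $\omega(m^2(n\xi)^{2/3})$, which explains the exponents in the original hypotheses.

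After centering and regrouping, the terms that join different vertex pairs are uncorrelated with each other and with everything else, and they all have the same variance. Any vanishing fraction of them can thus be deleted at negligible cost, and the classical central limit theorem applies to what remains.

Like the original theorem, our results compare $P^*$ with a single competitor $P$. They do not locate the threshold at which $P^*$ beats all competitors simultaneously.

## 5 Appendix

We use the bounded case of Lindeberg's theorem [4, Theorem 3.4.10].

**Classical CLT.** *For each $n$, let $T_n$ be a finite sum of independent centered random variables, each at most $b_n$ in absolute value. If $\operatorname{Var}T_n>0$ and $b_n=o(\sqrt{\operatorname{Var}T_n})$, then $T_n/\sqrt{\operatorname{Var}T_n}$ converges in law to $N(0,1)$.*

### 5.1 Notation and an orthogonal expansion

Let $\mathcal E$ be the set of vertex pairs $e$ with $\sigma e\ne e$, and let $N=|\mathcal E|$. The map $\sigma$ permutes $\mathcal E$, and all sums over $e$ run over $\mathcal E$. Every pair in $\mathcal E$ contains a moved vertex. Conversely, if $h$ is moved, then $\{h,\ell\}\in\mathcal E$ for every $\ell\notin\{h,\sigma(h)\}$. Hence
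$$\xi(n-2)/2\le N\le n\xi. \tag{1}$$

Put $\alpha_e=\sum_{i,j}S^{(j)}_i[e]$. The trace counts each pair twice, so
$$\frac\Delta2=\sum_e\alpha_e\big(A[\sigma e]-A[e]\big)=\sum_eA[\sigma e]\,(\alpha_e-\alpha_{\sigma e}). \tag{2}$$
Define
$$\begin{aligned}
X_e&=A[\sigma e]-\mathbb EA[\sigma e], &\qquad Y_e&=\alpha_e-\mathbb E\alpha_e,\\
c_e&=\mathbb E(\alpha_e-\alpha_{\sigma e}), & d_e&=\mathbb E(A[\sigma e]-A[e]).
\end{aligned}$$
Then $|X_e|,|d_e|\le1$ and $|Y_e|,|c_e|\le m$. The $2N$ variables $X_e,Y_e$ are independent and centered. Each off-diagonal entry of a $\mathrm{BF}(B,p)$ graph has variance $p(1-p)$ whatever $B$ is, so the variances
$$u=\operatorname{Var}X_e=p_1(1-p_1),\qquad w=\operatorname{Var}Y_e=\sum_jm_jp_j(1-p_j)$$
do not depend on $e$.

The last summand in (2) equals $(\mathbb EA[\sigma e]+X_e)(c_e+Y_e-Y_{\sigma e})$. Multiplying out and using $\sum_e(\mathbb EA[\sigma e])Y_{\sigma e}=\sum_e(\mathbb EA[e])Y_e$ gives
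$$Z:=\frac{\Delta-\mathbb E\Delta}{2}=\sum_e\big(c_eX_e+d_eY_e+X_eY_e-X_eY_{\sigma e}\big). \tag{3}$$

Because $\sigma e\neq e$, no two of the $4N$ terms in (3) involve the same set of variables. In the product of two different terms, some centered variable therefore appears exactly once, and the product has mean zero. The terms are thus uncorrelated, and
$$s^2:=\operatorname{Var}Z=u\sum_ec_e^2+w\sum_ed_e^2+2uwN. \tag{4}$$
This is an exact form of the variance estimate in [8]. Note that $\operatorname{Var}\Delta=4s^2$ and $W=Z/s$.

### 5.2 Proof of Theorem 2

Since $u\le1/4$ and $w\le m/4$, equations (1) and (4) give $s^2\le Nm^2\le n\xi m^2$. This is the variance bound.

Now suppose that $s/m\to\infty$, and set $r=\lceil\sqrt{s/m}\,\rceil$. Then $r\to\infty$ and $rm=o(s)$.

Partition $\mathcal E$ into blocks along the cycles of $\sigma$ on $\mathcal E$. A cycle of length at most $r$ forms a single block. A cycle of length $L>r$ is divided into $\lceil L/r\rceil\le2L/r$ blocks, each made of at most $r$ consecutive elements. Call $e$ a *cut* if $e$ and $\sigma e$ lie in different blocks. A short cycle has no cuts and a long cycle has one per block, so there are at most $2N/r$ cuts.

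Obtain $Z'$ from (3) by deleting the term $-X_eY_{\sigma e}$ for every cut $e$. Each deleted term has variance $uw$. Since the terms of (3) are uncorrelated, (4) gives
$$\mathbb E(Z-Z')^2\le\frac{2uwN}{r}\le\frac{s^2}{r},\qquad \operatorname{Var}Z'=s^2-\mathbb E(Z-Z')^2=(1-o(1))s^2. \tag{5}$$

For a block $I$, the surviving terms indexed by $e\in I$ involve only the variables $(X_e,Y_e)_{e\in I}$. Grouping by blocks therefore writes $Z'$ as a sum of independent centered variables, each at most $4rm=o(s)$ in absolute value. By the classical CLT and (5), $Z'/s$ converges in law to $N(0,1)$. By (5) again, $(Z-Z')/s\to0$ in $L^2$, so $W=Z/s$ has the same limit. ∎

### 5.3 Proof of Theorem 1

By Theorem 2, it suffices to show that $s^2=\omega(m^2)$. Here $u=p(1-p)$ is a positive constant and $w=mu$.

Under iv, equations (1) and (4) give
$$s^2\ge2u^2mN\ge u^2m\,\xi(n-2)=\omega(m^2). \tag{6}$$

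For the other cases, note that $\mathbb ES_i^{(j)}[e]=p+(1-2p)B^{(j)}[e]$. A pair $e\in\mathcal E$ with pattern $x$ thus has
$$c_e=(1-2p)\big(m_1(x_2-x_1)+m_2(x_4-x_3)\big). \tag{7}$$
Pairs with pattern $1110$, $0001$, $1001$ or $0110$ belong to $\mathcal E$, since $x_3\ne x_4$. Keeping only these pairs in the first sum of (4), we get
$$s^2\ge u(1-2p)^2\Big(m_2^2\,(N_{1110}+N_{0001})+(m_1-m_2)^2\,(N_{1001}+N_{0110})\Big).$$
Under i, we have $m_2=\Theta(m)$. Under ii or iii, both $m_2$ and $|m_1-m_2|$ are $\Theta(m)$. In each case, the assumed growth of the counts makes the right-hand side $\omega(m^2)$. ∎

### 5.4 Proof of Corollary 1

For i, the assumption $\mathbb E\Delta>0$ and Theorem 2 give $\mathbb P(\Delta>0)\ge\mathbb P(W>0)\to1/2$. Appendix 5.3 verifies the variance condition under the hypotheses of Theorem 1, and (6) holds for every $k$.

For ii, Chebyshev's inequality gives $\mathbb P(\Delta\le0)\le4n\xi m^2/(\mathbb E\Delta)^2\to0$. ∎

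### 5.5 Proof of Proposition 1

By (2), $\sum_ec_e\,\mathbb EA[\sigma e]=\mathbb E\Delta/2>0$, so for each $n$ we can choose a pair $e$ with $c_e\ne0$. By (7), $|c_e|/(1-2p)$ is one of $m_1$, $m_2$, $|m_1-m_2|$ and $m$. Hence $|c_e|=\Theta(m)$.

Suppose that $s=O(m)$ along a subsequence. Since also $s^2\ge uc_e^2$, the ratio $|c_e|/s$ stays bounded away from $0$ and $\infty$ along it. Up to sign, $X_e$ is a centered Bernoulli$(p)$ variable. So along a further subsequence, $c_eX_e/s$ converges in law to a distribution supported on exactly two points.

The other terms of (3) that contain $X_e$ sum to $X_eY_e-X_eY_{\sigma e}$, whose variance is $2uw\le s^2/N=o(s^2)$. Up to an error tending to zero in $L^2$, therefore, $W$ equals $c_eX_e/s+H$, where $H$ is independent of $X_e$ and $\mathbb EH^2\le1$. By tightness, $H$ converges in law along a further subsequence.

It follows that $N(0,1)$ is the convolution of a two-point distribution with another distribution. This contradicts Cramér's theorem [2], which states that if a sum of two independent random variables is normal, then each of them is normal or constant. ∎
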